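\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\aggr{{\tt Aggr}}
\def\trmean{{\tt Trmean}}
\def\phocas{{\tt Phocas}}

\title{Phocas by counting: a short proof of dimensional Byzantine resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the variance bound of Xie, Koyejo and Gupta for the aggregation rule Phocas. Two counting arguments bound the error in each dimension by the total absolute deviation of the correct values, and one use of the Cauchy--Schwarz inequality finishes the proof. The resulting constant is smaller than the original one. The gradients need not be independent, and the attackers may choose what to overwrite after seeing them. The first counting argument also gives the companion bound for the trimmed mean.
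\end{abstract}

\section{Introduction}

Distributed Stochastic Gradient Descent~(SGD) is easy to disrupt: when the server averages the gradients it receives, one corrupted number can move the model arbitrarily far. Robust aggregation rules are designed to prevent this~\citep{blanchard2017,yin2018,xie2018phocas}.

In this paper, we revisit \texttt{Phocas}~\citep{xie2018phocas}, which averages, in each dimension, the received values closest to their trimmed mean. The main theorem of \citet{xie2018phocas} bounds its mean squared error, with no dependence on the number of dimensions, when every dimension contains a minority of Byzantine values.

The original proof has four stages. It interlaces the order statistics of the received values with those of the correct values. It derives a variance bound for the trimmed mean, using cancellation among independent gradients. It proves a second comparison of order statistics, for the distances to the trimmed mean. Finally, it combines these estimates through several decompositions of the squared error.

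We show that \texttt{Phocas} needs neither the interlacing nor the variance bound for the trimmed mean. The center affects the estimate only through the Byzantine values that are kept, so a crude deterministic bound on the center is enough. Our contributions are as follows:
\begin{itemize}
\item We prove the \texttt{Phocas} theorem, with a smaller constant, from two deterministic lemmas of a few lines each (Theorem~\ref{thm:phocas}). Probability enters only through linearity of expectation.
\item We deduce the trimmed-mean theorem of \citet{xie2018phocas}, with its original constant, from the first lemma alone (Theorem~\ref{thm:trmean}).
\end{itemize}

\section{Model}

We consider one iteration of synchronous SGD with $m$ workers. Worker $i\in[m]$ computes an estimate $v_i\in\R^d$ of the true gradient $g$. The server receives $\tilde v_1,\dots,\tilde v_m$ and steps in the direction $-\aggr(\{\tilde v_i: i\in[m]\})$. We write $(v)_j$ for the $j$th coordinate of $v$, and abbreviate the list of received vectors to $\tilde v$.

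\section{Byzantine resilience}

In this section, we recall the failure model of \citet{xie2018phocas} and make its conventions explicit.

\begin{definition}[Generalized Byzantine Model]
For each $j\in[d]$ there is a set $H_j\subseteq[m]$ of size $m-q$ such that $(\tilde v_i)_j=(v_i)_j$ for all $i\in H_j$. We call these values \emph{correct}. The other $q$ values are \emph{Byzantine}: they are arbitrary and may depend on all the gradients.
\end{definition}

A Byzantine value may equal the original one, so this covers attacks on fewer than $q$ values. We say that the \emph{positions are fixed} if the sets $H_j$ are non-random. By conditioning, this also covers sets chosen independently of the gradients.

\begin{definition}[Dimensional $\Delta$-Byzantine Resilience]
A rule $\aggr$ has this property if $\E\|\aggr(\tilde v)-g\|^2\le\Delta$ under every such attack.
\end{definition}

The proofs in \citep{xie2018phocas} take the positions to be fixed, since they treat the $m-q$ correct values as an i.i.d.\ sample. We use this convention for the trimmed mean, and dispense with it for \texttt{Phocas}.

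\section{Trimmed-mean-based aggregation}

Both rules act on each dimension separately and have an integer parameter $b<m/2$. Throughout, we assume
\[
0\le q\le b<m/2 .
\]
The theorem statements in \citep{xie2018phocas} leave the relation between $q$ and $b$ implicit, and the lemma behind them assumes $q<b$. Our range is the largest possible.

\begin{proposition}\label{prop:range}
If $b<q<m/2$, the bounds $\Delta_1$ and $\Delta_2$ below both fail.
\end{proposition}

All proofs are in the appendix.

\subsection{Trimmed mean}

\begin{definition}[Trimmed Mean]
Given $m$ scalars, $\trmean_b$ removes the $b$ smallest and the $b$ largest, and averages the remaining $m-2b$.
\end{definition}

The following is Theorem~1 of \citep{xie2018phocas}.

\begin{theorem}[Bounded Variance]\label{thm:trmean}
Let $v_1,\dots,v_m$ be i.i.d., with $\E[v_i]=g$ and $\E\|v_i-g\|^2\le V$, and let the positions be fixed. Then
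\[
\E\|\trmean_b(\tilde v)-g\|^2\le\Delta_1=\frac{2(b+1)(m-q)}{(m-b-q)^2}\,V .
\]
\end{theorem}

\subsection{Beyond trimmed mean}

\begin{definition}[Phocas]
Given $m$ scalars, $\phocas_b$ drops the $b$ that are farthest from their $b$-trimmed mean, and averages the $m-b$ that it keeps. Ties are broken arbitrarily.
\end{definition}

Our main result contains Theorem~2 of \citep{xie2018phocas}, which asserts the bound $\Delta_2$ for i.i.d.\ unbiased gradients.

\begin{theorem}[Bounded Variance]\label{thm:phocas}
For all $v_1,\dots,v_m,g\in\R^d$ and every attack in the generalized Byzantine model,
\begin{equation}\label{eq:pathwise}
\|\phocas_b(\tilde v)-g\|^2\le\frac{4(m-q)}{(m-b-q)^2}\sum_{i=1}^m\|v_i-g\|^2 .
\end{equation}
In particular, if the $v_i$ are random with $\E\|v_i-g\|^2\le V$, then
\[
\E\|\phocas_b(\tilde v)-g\|^2\le\frac{4m(m-q)}{(m-b-q)^2}\,V
\le\Delta_2=\left[4+\frac{12(b+1)(m-q)}{(m-b-q)^2}\right]V .
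\]
\end{theorem}

Theorem~\ref{thm:phocas} allows dependent and biased gradients, and positions that depend on the gradients. Its proof does not use Theorem~\ref{thm:trmean}.

\subsection{Convergence analysis}

The convergence arguments of \citep{xie2018phocas} use the aggregation rule only through its resilience constant $\Delta$. They therefore accept the smaller constant of Theorem~\ref{thm:phocas}, and we do not repeat them.\footnote{In their strongly convex case, summing the geometric series gives the residual error $\frac{\mu_F+L_F}{\mu_FL_F}\sqrt\Delta$, without the step-size factor $\gamma$ printed there.}

\section{Related work}

The closest work is \citet{xie2018phocas}, to whom \texttt{Phocas} and the bounds $\Delta_1,\Delta_2$ are due. We know of no other proof of $\Delta_2$; \citet{dong2023}, for example, rely on the original analysis. The inequality in our Lemma~\ref{lem:trmean} is implicit in \citep{xie2018phocas}, where it comes from interlacing. The passage from that lemma to Theorem~\ref{thm:trmean}, by taking a complement, is also theirs.

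The trimmed mean has been analyzed several times, notably by \citet{yin2018}. For $b=q$, \citet{allouah2023} bound its squared distance to the mean of the correct values by $\frac{6q}{m-2q}\bigl(1+\frac{q}{m-2q}\bigr)$ times their empirical variance. Also for $b=q$, \citet{sharma2026} prove the absolute-deviation bound $|T|\le L/k$ that opens our proof of Lemma~\ref{lem:phocas}, using interlacing and two injections. Neither result concerns \texttt{Phocas}. Comparing kept Byzantine values with dropped correct ones is a known device. It is used for the trimmed mean in \citep{allouah2023}, and by \citet{farhadkhani2022} for the mean-around-median rule of \citep{xie2018general}.

Our proof differs from the earlier one in three respects.
\begin{itemize}
\item \textbf{No interlacing.} We never compare the ranks of two sorted lists. For the trimmed mean, we use only that the smallest entries of a list have the smallest average.
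\item \textbf{No variance bound for the center.} The original argument needs the trimmed mean to be accurate in mean square. After the pairing in Lemma~\ref{lem:phocas}, the triangle inequality controls it well enough.
\item \textbf{No independence.} Inequality~\eqref{eq:pathwise} holds for every realization, so it applies to attackers who see the gradients before choosing the positions.
\end{itemize}

\section{Conclusion}

The resilience of \texttt{Phocas} follows from counting correct values twice: among the largest received values, and among the dropped ones. This shortens the proof, improves the constant and weakens the hypotheses. We leave open whether the trimmed mean keeps the exact constant $\Delta_1$ when the positions depend on the gradients. Remark~\ref{rem:adaptive} gives $4\Delta_1$ in that setting.

\begin{thebibliography}{9}

\bibitem[Allouah et~al.(2023)]{allouah2023}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
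Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity.
In \emph{AISTATS}, 2023. arXiv:2302.01772.

\bibitem[Blanchard et~al.(2017)]{blanchard2017}
P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, and J.~Stainer.
Machine learning with adversaries: Byzantine tolerant gradient descent.
In \emph{NIPS}, 2017.

\bibitem[Dong et~al.(2023)]{dong2023}
X.~Dong, Z.~Wu, Q.~Ling, and Z.~Tian.
Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment.
arXiv:2307.07980, 2023.

\bibitem[Farhadkhani et~al.(2022)]{farhadkhani2022}
S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Byzantine machine learning made easy by resilient averaging of momentums.
In \emph{ICML}, 2022. arXiv:2205.12173.

\bibitem[Sharma et~al.(2026)]{sharma2026}
A.~Sharma, K.~Parewa, and S.~Kumar.
Mechanized verification of Byzantine-resilient gradient aggregation in federated learning.
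arXiv:2612.46395.

\bibitem[Xie et~al.(2018a)]{xie2018general}
C.~Xie, O.~Koyejo, and I.~Gupta.
Generalized Byzantine-tolerant SGD.
arXiv:1802.10116, 2018.

\bibitem[Xie et~al.(2018b)]{xie2018phocas}
C.~Xie, O.~Koyejo, and I.~Gupta.
Phocas: dimensional Byzantine-resilient stochastic gradient descent.
arXiv:1805.09682, 2018.

\bibitem[Yin et~al.(2018)]{yin2018}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett.
Byzantine-robust distributed learning: Towards optimal statistical rates.
In \emph{ICML}, 2018. arXiv:1803.01498.

\end{thebibliography}

\section{Appendix}

We work in one dimension $j$ at a time. Write $H=H_j$ and
\[
u_i=(\tilde v_i)_j-(g)_j,\qquad k=m-b-q\ge m-2b\ge1 .
\]
Let $T$ and $P$ be the outputs of $\trmean_b$ and $\phocas_b$ on $u_1,\dots,u_m$. Both rules commute with translations, so $T$ and $P$ are their errors in dimension $j$.

\subsection{Trimmed mean}

\begin{lemma}\label{lem:trmean}
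There is a set $J\subseteq H$ of size $k$ such that $k|T|\le\bigl|\sum_{i\in J}u_i\bigr|$.
\end{lemma}

\begin{proof}
Negating all the values if necessary, assume $T\ge0$. Remove the $b$ smallest values. At least $m-b-q=k$ of those that remain are correct; let $J$ index $k$ of them. Now $T$ is the average of the $m-2b$ smallest remaining values, and $m-2b\le k$. Hence $T$ is at most the average of any $k$ remaining values, in particular of those indexed by $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trmean}]
Since $|H\setminus J|=b$, Lemma~\ref{lem:trmean} and the Cauchy--Schwarz inequality give
\[
k^2T^2\le\Bigl(\sum_{i\in H}u_i-\sum_{i\in H\setminus J}u_i\Bigr)^2
\le2\Bigl(\sum_{i\in H}u_i\Bigr)^2+2b\sum_{i\in H}u_i^2 .
\]
The $u_i$ with $i\in H$ are independent and centered, with common variance $\sigma_j^2$. So the right side has expectation $2(b+1)(m-q)\sigma_j^2$. Sum over $j$ and use $\sum_j\sigma_j^2\le V$.
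\end{proof}

\subsection{Phocas}

\begin{lemma}\label{lem:phocas}
With $L=\sum_{i\in H}|u_i|$, we have $|P|\le2L/k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:trmean} gives $|T|\le L/k$. Suppose that \texttt{Phocas} keeps $r\le q$ Byzantine values. It drops $b\ge q$ values, of which $q-r$ are Byzantine, so it drops at least $r$ correct values. Pair each kept Byzantine value $y$ with its own dropped correct value $x$. Then $|y-T|\le|x-T|$, and hence $|y|\le|x|+2|T|$.

Add up the absolute values of the $m-b=k+q$ kept entries. Each correct value contributes at most once, either as a kept entry or as a partner. Thus
\[
(k+q)|P|\le L+2q|T|\le L+\frac{2qL}{k}\le(k+q)\,\frac{2L}{k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phocas}]
Put $h=|H|=m-q$. By Lemma~\ref{lem:phocas} and the Cauchy--Schwarz inequality,
\[
P^2\le\frac{4h}{k^2}\sum_{i\in H}u_i^2\le\frac{4h}{k^2}\sum_{i=1}^m(v_i-g)_j^2 .
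\]
Summing over $j$ gives \eqref{eq:pathwise}, and taking expectations gives the bound $4mhV/k^2$. This is at most $\Delta_2$, because $k=h-b$ and
\[
mh\le(h+b)h=k^2+3bh-b^2\le k^2+3(b+1)h . \qedhere
\]
\end{proof}

\subsection{The hypotheses}

Nothing in this subsection is needed for the two theorems.

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Take $d=1$ and $v_i=g=0$, so that $V=\Delta_1=\Delta_2=0$. Replace $q$ of the values by $1$. Since $b<q$, each rule keeps at least one of these, and its output is positive.
\end{proof}

\begin{remark}\label{rem:adaptive}
Suppose that in Theorem~\ref{thm:trmean} the positions depend on the gradients. Put $w_i=(v_i-g)_j$, so that $u_i=w_i$ on $J$. Taking the complement of $J$ in $[m]$ instead of in $H$ gives
\[
k^2T^2\le2\Bigl(\sum_{i=1}^m w_i\Bigr)^2+2(b+q)\sum_{i=1}^m w_i^2 .
\]
Hence $\E\|\trmean_b(\tilde v)-g\|^2\le2(b+q+1)mV/k^2\le4\Delta_1$, where we used $q\le b$ and $m\le2(m-q)$.
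\end{remark}

\end{document}
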